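# Kinks and the VC-Dimension of Inflated Splines

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An inflated spline is the set of points within distance $r$ of the graph of a spline. Its boundary can have kinks, and we determine what they cost in VC-dimension. Fix $d\ge2$ and consider the $D$-dimensional space of tensor-product splines of degree $p$, with any prescribed smoothness, on the unit grid in $[0,m]^d$. We prove that the inflated splines have VC-dimension $\Theta(D\log(1+p+\min(m,r)))$. If $p$ is also fixed and the splines are $C^1$ with Hessian norm at most $1/R$, the VC-dimension is $\Theta(D\log(2+\min(m,\rho)))$, where $\rho=\sqrt{\max(0,r^2-R^2)}$. It is therefore linear in $D$ when $r\le R$, where kinks cannot occur. For splines in one variable and a prescribed radius it is always linear.

## CHAPTER 1: INTRODUCTION

The VC-dimension of a family of shapes controls how many samples are needed to learn one of them. For the regions below the graphs of a linear space of functions, it equals the number of coefficients. Euclidean neighborhoods of graphs are harder to understand, since the nearest point of a graph moves when the function changes.

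Watkins [19], and then Watkins and Phillips [20], studied such neighborhoods under the name *inflated* polynomials and splines. Their upper bounds use decision procedures for the reals, and their lower bound uses interpolation. Watkins observes that a large radius creates kinks in the boundary, and names these as an obstacle to a simpler proof [19, Section 3.1]. We ask whether kinks actually make the shapes harder to learn.

We answer this, up to constant factors, for splines on a uniform grid. In one variable, with a prescribed radius, kinks cost only a constant factor. In any fixed number $d\ge2$ of variables, inflation multiplies the VC-dimension by the logarithm of the number of coefficients lying under one ball. This holds for every degree and smoothness, including bilinear terrains and $C^2$ bicubic splines, although the knots never move.

A curvature bound shows where the logarithm comes from. Fix the degree and allow only $C^1$ splines with Hessian norm at most $1/R$. When a ball of radius $r$ rests on such a graph at several points, those points lie within horizontal distance $\rho=\sqrt{\max(0,r^2-R^2)}$ of its center. We show that $\rho$ takes the place of $r$ in the logarithm. Thus a very large ball costs only a constant factor if it can roll freely.

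Chapter 2 collects definitions and earlier results. Chapter 3 proves the upper bounds and then the matching lower bounds. Chapter 4 gives consequences for learning.

## CHAPTER 2: BACKGROUND, DEFINITIONS, AND PRIOR WORK

### 2.1 Definitions

**Definition 1 (VC-Dimension).** The *traces* of a family $\mathcal R$ on a finite set $W$ are the sets $X\cap W$ with $X\in\mathcal R$. The family *shatters* $W$ if every subset is a trace. The largest size of a shattered set is $\mathrm{VC}(\mathcal R)$.

**Definition 2 (Splines).** Take integers $d,m,p\ge1$ and $0\le\kappa<p$. Let $V$ consist of the $C^\kappa$ functions on $\mathbb R$ that are polynomials of degree at most $p$ between consecutive integers. Let $\mathcal S$ be the span of the products $g_1(x_1)\cdots g_d(x_d)$ with $g_i\in V$, restricted to $\Omega=[0,m]^d$. The closed unit cubes of the grid are called *cells*. The number of cells and the dimension of $\mathcal S$ are
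$$n=m^d,\qquad D=\bigl(m(p-\kappa)+\kappa+1\bigr)^d.$$
In particular $n\le D\le(p+1)^dn$.

**Definition 3 (Inflated Splines).** For $r>0$, let $f_r\subset\mathbb R^{d+1}$ be the Minkowski sum of the graph of $f$ and the closed ball of radius $r$. Put $\mathcal M(r)=\{f_r:f\in\mathcal S\}$. For $\kappa\ge1$ and $0<R<\infty$, let $\mathcal M(r,R)$ be the subfamily in which the Hessian of $f$ has operator norm at most $1/R$ on every cell, and put
$$\rho=\sqrt{\max(0,r^2-R^2)}.$$

We write points as $w=(a,z)\in\mathbb R^d\times\mathbb R$, and $B(a,r)$ for a closed ball in $\mathbb R^d$.

**Definition 4 (Upper Sets and Kinks).** Let $h(y)=\sqrt{r^2-|y|^2}$ and
$$\Phi_a(x)=f(x)+h(x-a)\qquad\text{for }x\in\Omega\cap B(a,r).$$
The *upper set* $U^+(f)$ consists of the points $(a,z)$ with $z\le\Phi_a(x)$ for some $x$. The *lower set* $U^-(f)$ is the reflection of $U^+(-f)$ in $z=0$. A ball lowered onto the graph from above $a$ touches it over the maximizers of $\Phi_a$. There is a *kink* over $a$ if the maximizer is not unique.

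Since $\Omega\cap B(a,r)$ is connected, every vertical section of $f_r$ is an interval. Hence
$$f_r=U^+(f)\cap U^-(f).\tag{1}$$

Subscripts on asymptotic notation list the quantities on which the constants may depend.

### 2.2 Sample Complexity

To $(\varepsilon,\delta)$-learn a class is to find, from independent labeled samples and with probability at least $1-\delta$, a member whose error is within $\varepsilon$ of the best in the class.

**Theorem 1 (Sample Complexity [1]).** *Under the usual measurability assumptions, for $0<\varepsilon,\delta<1/64$, a class of VC-dimension $v\ge1$ has sample complexity $\Theta(\varepsilon^{-2}(v+\log(1/\delta)))$.*

### 2.3 Interpolation

Put $b=\lceil(p+1)/(p-\kappa)\rceil$. We use these standard facts [3].

- The B-splines spanning $V$ are nonnegative. Their supports are intervals with integer endpoints and length at most $b$.
- Those not vanishing identically on $[i,i+1]$ restrict there to a basis of the polynomials of degree at most $p$.
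- For each integer $i$, some B-spline has support $[i,i+b]$ and is positive in its interior.
- For any knots, a member of a univariate spline space of dimension $D$ changes sign at most $D-1$ times.

Let $T=b+1$. Call the intervals $[jT,jT+1]$, and their products, *marked*.

**Lemma 1 (Independent Cells).**

1. *A polynomial of degree at most $p$ in each variable, given on a marked cell, extends to a spline that vanishes on all other marked cells and beyond $\ell_\infty$-distance $b$ from the cell. The extension is linear and is the same, up to translation, for every marked cell.*
2. *Let $Z_1$ consist of at most $\lfloor p/2\rfloor$ interior points of each marked interval. Some $\psi_1\in V$ equals $\prod_{\zeta\in Z_1\cap I}(x-\zeta)^2$ on every marked interval $I$ and is positive elsewhere. It can be taken $T$-periodic if $Z_1$ is.*

*Proof.* For part 1, expand the polynomial in products of B-splines. For part 2, add the extensions of the prescribed polynomials. The sum is positive at both ends of each gap $[jT+1,(j+1)T]$. Add a large multiple of a B-spline whose support is that gap. ∎

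### 2.4 Methods of Bounding VC-Dimension

#### 2.4.1 Upper Bounds

**Theorem 2 (Sign Patterns [18, 10]).** *Given $\mu$ real polynomials of degree at most $\Delta\ge1$ in $v$ variables, there are at most $(8e\Delta(1+\mu/v))^v$ sign vectors in $\{-,0,+\}^\mu$. The same bound holds for the number of components of the set where none of them vanishes.*

We combine this with the fact that $2^N\le(\Lambda(1+N/v))^{O(v)}$ and $\Lambda\ge2$ imply $N=O(v\log\Lambda)$.

**Theorem 3 (Consequence of Bézout's Inequality [11]).** *Let a complex affine variety be defined by $j$ polynomials of degree at most $\Delta$. If its image under a coordinate projection is not Zariski dense, a nonzero polynomial of degree at most $\Delta^j$ vanishes on that image.*

We also use quantifier elimination [2]. A first-order formula over the reals of bounded size is equivalent to a Boolean combination of boundedly many polynomial inequalities of bounded degree.

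Such tools have been applied to metric balls around curves [7, 4], neighborhoods of classifiers [8], and optimal value functions [15, 16]. Our Theorem 5 follows this standard route. For univariate inflated splines with $n$ pieces, [19] states the bound $O(np\log n)$.

#### 2.4.2 Lower Bounds

The lower bound in [19] is the number of coefficients and does not use the radius. Extra logarithms are known for other families. Unions of $K$ half-spaces have VC-dimension $O(K)$ in $\mathbb R^3$ [6] and $\Theta(K\log K)$ in $\mathbb R^4$ [5]. Hoshen and Samotij [12] prove the optimal $\varepsilon$-net lower bound for lines in the plane. The lower bounds in [15, 16] use specially designed objective functions.

The combinatorial core of our Lemma 3 is the system of prefixes and suffixes of Pach and Tardos [17], whose shattering property appears in [14, 5]. Our task is to realize it with one radius on a fixed grid, at a constant number of coefficients per set.

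## CHAPTER 3: MAIN RESULTS

### 3.1 Problem Statement

**Problem 1.** How does the VC-dimension of inflated splines depend on the radius? How much of this dependence remains when a curvature bound limits or excludes kinks?

### 3.2 Our Approach

A sample point interacts only with cells within distance $r$, which gives a first upper bound. When $r\le R$, the function $\Phi_a$ is concave. Its maximizer can then be located by repeatedly halving the grid and reading only the coefficients along each cut. This is the nested dissection of [9], used here to count traces.

For the lower bounds we rest a ball on the graph at $K$ points of a vertical circle. We then slide each contact slightly along the axis of the circle. These $K$ parameters shatter $\frac12K\log_2K$ points near the center. Finally, we fill the grid with such rings of contacts.

### 3.3 Proofs of the Upper Bounds

#### 3.3.1 Upper Bound in One Variable

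The exchange argument below is a version for graphs of the familiar fact that adding a convex body to disjoint convex sets produces pseudodisks [13].

**Theorem 4.** *Fix $r>0$. Let $\mathcal F$ be a family of continuous functions on a compact interval, such that the difference of any two has fewer than $D$ sign changes. Then $\mathrm{VC}(\{f_r:f\in\mathcal F\})<10D$.*

*Proof.* Suppose the upper sets shatter $D+1$ points $(a_i,z_i)$, listed by nondecreasing $a_i$. Let $U^+(f)$ select the odd indices and $U^+(g)$ the even ones. For each $i$, let $x_i$ witness membership in the set that selects it. Then $f-g$ is positive at $x_i$ for odd $i$ and negative for even $i$.

Suppose $x_{i+1}\le x_i$, with $i$ odd by symmetry. The numbers $x_i-a_{i+1}$ and $x_{i+1}-a_i$ lie between $x_{i+1}-a_{i+1}$ and $x_i-a_i$, and the two pairs have the same sum. In particular, all four lie in $[-r,r]$. The prescribed memberships give
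$$f(x_i)+h(x_i-a_i)\ge z_i>g(x_{i+1})+h(x_{i+1}-a_i),$$
$$g(x_{i+1})+h(x_{i+1}-a_{i+1})\ge z_{i+1}>f(x_i)+h(x_i-a_{i+1}).$$
Adding these contradicts the concavity of $h$. So the $x_i$ increase and $f-g$ changes sign $D$ times, which is impossible.

Both the upper and the lower sets therefore have VC-dimension at most $D$. By (1) and Sauer's lemma [1], there are at most $(10e)^{2D}<2^{10D}$ traces on $10D$ points. ∎

#### 3.3.2 Upper Bound for $\mathcal M(r)$

**Theorem 5.** *The family of all $f_{r'}$ with $f\in\mathcal S$ and $0<r'\le r$ has VC-dimension $O_d(D\log(1+p+\min(m,r)))$.*

*Proof.* Fix $N$ points, and let $\theta\in\mathbb R^D$ be the coefficient vector of $f$. For $w=(a,z)$, only cells meeting $B(a,r)$ matter. There are at most $L=\min(m,2r+2)^d$ of them, and we may assume there is at least one. Let $H_w(\theta)$ be the minimum over these cells of
$$H(\theta,x)=|x-a|^2+(f(x)-z)^2.$$
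It suffices to count the sets $\{w:H_w(\theta)\le\lambda\}$ over $(\theta,\lambda)\in\mathbb R^{D+1}$.

On each face of a cell, including the cell itself, $H$ is a polynomial in $(\theta,x)$ of degree at most $2dp+2$. Consider the complex variety $H=\lambda$, $\nabla_xH=0$, where $x$ now denotes the free coordinates of the face. A polynomial has finitely many critical values, so the projection to $(\theta,\lambda)$ has dimension at most $D$. Theorem 3 gives a nonzero polynomial of degree at most $(2dp+2)^{d+1}$ vanishing on it. Taking its real or imaginary part, we get a nonzero real polynomial vanishing at the real points.

A minimum is a critical point on some face. Hence $H_w(\theta)=\lambda$ forces one of these at most $3^dLN$ polynomials to vanish. Since $H_w$ is continuous, the selected set is constant on each component where none vanishes. Each selected set occurs on an open set of parameters, as one sees by increasing $\lambda$ slightly, and so it occurs on such a component. Shattering therefore requires
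$$2^N\le\bigl(C_d\,p^{d+1}L(1+N/D)\bigr)^{D+1}.\qquad∎$$

#### 3.3.3 Upper Bound for $\mathcal M(r,R)$

**Theorem 6.** $\mathrm{VC}(\mathcal M(r,R))=O_{d,p}(n\log(2+\min(m,\rho)))$.

*Proof.* Constants depend on $d$ and $p$. We count traces of upper sets on $N$ points $(a,z)$, and may assume that each $\Omega\cap B(a,r)$ is nonempty.

**Step 1: a concave majorant.** If $\rho=0$, put $\tilde h=h$. Otherwise put
$$\tilde h(y)=\begin{cases}R+\dfrac{\rho^2-|y|^2}{2R},&|y|\le\rho,\\[4pt] h(y),&\rho\le|y|\le r.\end{cases}$$
Then $\tilde h\ge h$ by the arithmetic-geometric mean inequality, and $\tilde h$ is $C^1$ on the open ball. We have $\nabla^2h\preceq-I/h$, and $h\le R$ for $|y|\ge\rho$. Thus $\nabla^2\tilde h\preceq-I/R$ on both pieces, and
$$\tilde\Phi_a(x)=f(x)+\tilde h(x-a)$$
is concave on $\Omega\cap B(a,r)$.

Let $x^*$ maximize $\tilde\Phi_a$. If $|x^*-a|\ge\rho$, it also maximizes $\Phi_a$. Otherwise take any $x$ in the domain with $|x-a|>\rho$. The segment from $x^*$ to $x$ contains a point $x'$ with $|x'-a|=\rho$, and
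$$\Phi_a(x')=\tilde\Phi_a(x')\ge\tilde\Phi_a(x)=\Phi_a(x).$$
In either case,
$$\Phi_a\text{ attains its maximum at }x^*\text{ or in }B(a,\rho).\tag{2}$$

**Step 2: one cut.** Let a grid hyperplane perpendicular to the $l$-th axis divide a box $Q$ into a lower part $Q^-$ and an upper part $Q^+$, with common face $F$. Assume $Q$ meets $B(a,r)$. We choose a part containing a maximizer of $\tilde\Phi_a$ on $Q\cap B(a,r)$.

If the open ball misses $F$, strict convexity of the ball puts $Q\cap B(a,r)$ inside one part. We choose that part, independently of $f$.

Otherwise, every maximizer $x^\circ$ on $F\cap B(a,r)$ lies in the open ball, because $h$ has infinite inward slope at the sphere. So $\nabla\tilde\Phi_a(x^\circ)\cdot(x-x^\circ)\le0$ for all $x\in F$. Since $Q$ is a box, concavity gives
$$\tilde\Phi_a(x)\le\tilde\Phi_a(x^\circ)+\partial_l\tilde\Phi_a(x^\circ)(x_l-x^\circ_l)\qquad\text{on }Q\cap B(a,r).$$
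We may therefore choose $Q^+$ if some such $x^\circ$ has $\partial_l\tilde\Phi_a(x^\circ)\ge0$, and $Q^-$ otherwise.

By concavity, these maximizers are characterized by the first-order conditions on the box $F$. Since $f$ is $C^1$, our rule is a disjunction over the cells of $Q^+$ adjacent to $F$. Each term is a formula of bounded size in the coefficients of $f$ on that cell. If the sides of $Q$ are at most $M$, quantifier elimination and Theorem 2 show that the rule splits $N'$ given points in at most
$$\exp\bigl(O(M^{d-1}\ln(2+N'))\bigr)\tag{3}$$
ways as $f$ varies.

**Step 3: all cuts.** Start with a dyadic cube of side less than $2m$ containing $\Omega$. Subdivide it down to cells, intersecting every box with $\Omega$ and skipping cuts that split nothing. Passing from a cube to its children takes fewer than $2^d$ cuts. Step 2 assigns to each sample point a cell containing a maximizer of its function $\tilde\Phi_a$.

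Apply (3) recursively, each time taking the worst division of the points among the children. The logarithm of the number of assignments is at most
$$C\sum_{M=2,4,\dots}\ \sum_{Q\text{ of side }M}M^{d-1}\ln(2+N_Q)$$
for some numbers $N_Q\ge0$ that sum to $N$ on each level. Level $M$ has at most $(2m/M)^d$ cubes. Use $\ln(2+y)\le\omega y+\ln(2/\omega)$ with $\omega=\eta/M^d$ and $0<\eta<1$. That level then contributes at most
$$\frac CM\Bigl(\eta N+2^dn\ln\frac{2M^d}{\eta}\Bigr).$$
Summing over $M$, with $\eta$ a small constant, gives at most $2^{N/4}e^{O(n)}$ assignments.

**Step 4: traces.** Fix an assignment. By (2), membership of a point in $U^+(f)$ is decided by its assigned cell and the cells meeting $B(a,\rho)$. These are at most $L=1+\min(m,2\rho+2)^d$ cells, each contributing a formula of bounded size. Theorem 2 gives at most $(C'L(1+N/D))^D$ traces.

The same count applies to lower sets. By (1) and $n\le D$, shattering requires
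$$2^N\le2^{N/2}\bigl(C''L(1+N/D)\bigr)^{2D}.$$
Hence $N=O(D\log L)=O(n\log L)$. ∎

Step 1 also explains the meaning of $\rho$. A maximizer of $\Phi_a$ outside $B(a,\rho)$ is a local, hence global, maximizer of $\tilde\Phi_a$. It is unique, because $\tilde\Phi_a$ is strictly concave near it. Thus all contacts at a kink lie in $B(a,\rho)$, and there are no kinks when $r\le R$.

### 3.4 Proofs of the Lower Bounds

We first record a bound that handles small parameters.

**Lemma 2.** *Both $\mathcal M(r)$ and $\mathcal M(r,R)$ have VC-dimension at least $n/(p+1)^d$. If $d=1$, then $\mathrm{VC}(\mathcal M(r))=\Omega(D)$.*

*Proof.* If $f\le0$ and $\zeta\in\Omega$, then $(\zeta,r)\in f_r$ exactly when $f(\zeta)=0$. Choose $\lceil m/b\rceil^d$ products of B-splines whose supports have disjoint interiors, and a point of $\Omega$ inside each support. Small negative multiples of their subsums vanish on any prescribed subset of these points.

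This also proves the second claim for $p=1$. For $p\ge2$, put $s=\lfloor p/2\rfloor$. There are $J=\lceil m/T\rceil$ marked intervals in $[0,m]$. Since $s\ge p/3$ and $T\le4p/(p-\kappa)$,
$$sJ\ge\max\bigl(p/3,\ m(p-\kappa)/12\bigr)=\Omega\bigl(m(p-\kappa)+\kappa+1\bigr).\tag{4}$$
Choose $s$ interior points in each marked interval. By Lemma 1, every subset of them is the zero set of a nonpositive spline. ∎

#### 3.4.1 A Ring of Contacts

**Lemma 3 (Ring Lemma).** *Let $K=2^k\ge2$ and $q_1<\dots<q_K$. Let $A$ be positive and strictly convex on an interval containing the $q_j$. Suppose the sets $X_j(\xi)\subset\mathbb R^3$ satisfy*
$$(t,\alpha,\beta)\in X_j(\xi)\iff\beta\le q_j\alpha-A(q_j)(t-\xi)^2+o\bigl((t-\xi)^2+|\alpha|+|\beta|\bigr)\tag{5}$$
*as $(t,\alpha,\beta,\xi)\to0$. Then for every $\delta>0$, the unions $\bigcup_jX_j(\xi_j)$ with all $|\xi_j|<\delta$ shatter $kK/2$ points within distance $\delta$ of the origin.*

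*Proof.* For each interval $I$ of indices, choose $(\alpha_I,\beta_I)$ so that $q_j\alpha_I-\beta_I-A(q_j)$ is positive for $j\in I$ and negative otherwise. A slightly raised chord or supporting line of $A$ does this.

Identify $\sigma\in\{0,1\}^k$ with the index $1+\sum_l\sigma_l2^{l-1}$. Strings with a given suffix then form an interval. For a binary string $\tau$ and small $\varepsilon>0$, put $\xi(\tau)=\sum_l\tau_l\varepsilon^{2l-1}$.

For $1\le i\le k$, $u\in\{0,1\}^{i-1}$ and $v\in\{0,1\}^{k-i}$, let $I$ be the interval of strings ending in $0v$. Define
$$w(i,u,v)=\bigl(\xi(u0)+\varepsilon^{2i},\ \varepsilon^{4i}\alpha_I,\ \varepsilon^{4i}\beta_I\bigr).$$
We claim that for small $\varepsilon$ and all $\sigma,\tau\in\{0,1\}^k$,
$$w(i,u,v)\in X_\sigma(\xi(\tau))\iff\tau\text{ begins with }u0\text{ and }\sigma\text{ ends with }0v.\tag{6}$$
If $\tau$ begins with $u0$, then $t-\xi(\tau)=\varepsilon^{2i}(1+O(\varepsilon))$. After division by $\varepsilon^{4i}$, condition (5) reads
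$$q_\sigma\alpha_I-\beta_I-A(q_\sigma)+o(1)\ge0,$$
which means $\sigma\in I$. Otherwise $|t-\xi(\tau)|\ge\varepsilon^{2i-1}/2$. The negative square then dominates and (5) fails. This proves (6).

Let $Y$ be any set of triples $(i,u,v)$. For each $\sigma$, define $\tau=\tau(\sigma)$ from left to right by
$$\tau_i=\begin{cases}\sigma_i,&(i,\tau_{<i},\sigma_{>i})\in Y,\\1-\sigma_i,&\text{otherwise.}\end{cases}$$
Each step keeps or flips one bit according to the other current bits. So $\sigma\mapsto(\tau_{<i},\sigma_i,\sigma_{>i})$ is a bijection for every $i$.

Given $(i,u,v)$, exactly one $\sigma$ is mapped to $(u,0,v)$. It has $\tau_i=0$ exactly when $(i,u,v)\in Y$. By (6), the union of the sets $X_\sigma(\xi(\tau(\sigma)))$ selects exactly the points indexed by $Y$. There are $k2^{k-1}$ triples. ∎

Each construction below uses many rings. A ring has a center $(o,0)\in\mathbb R^{d+1}$ and local coordinates
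$$(t,\alpha,\beta)\mapsto(o+t\mathbf e+\alpha\mathbf e',\ \beta),$$
where $\mathbf e,\mathbf e'\in\mathbb R^d$ are orthonormal. We will check that the contacts of each ring are at distance greater than $r$ from all other centers. For small $\delta$ the rings then act independently, and together they shatter $k/2$ points per contact.

#### 3.4.2 Lower Bound for $\mathcal M(r)$

**Lemma 4.** *Let $g,\psi\in\mathcal S$ with $\psi\ge0$, and let $\Gamma$ be the graph of $g$ over the zero set of $\psi$. Let $W$ be a finite set lying higher than all of $\Gamma$. For large $\Lambda$, a point of $W$ belongs to $(g-\Lambda\psi)_r$ exactly when it is within distance $r$ of $\Gamma$.*

*Proof.* The graph of $g-\Lambda\psi$ always contains $\Gamma$. Conversely, suppose it has a point within distance $r$ of $w$ for arbitrarily large $\Lambda$. These points have bounded height, so a limit point $(x,z)$ satisfies $\psi(x)=0$ and $z\le g(x)$. Then $(x,g(x))\in\Gamma$ is at least as close to $w$. ∎

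**Theorem 7.** *For $d\ge2$, $\mathrm{VC}(\mathcal M(r))=\Omega_d(D\log(1+p+\min(m,r)))$.*

*Proof.* **Case $p\ge2$.** Take $s$ and $J$ as in Lemma 2. Put $c=\lceil\min(m,r)/T\rceil\le J$, and let $K=2^k$ be the largest power of two not exceeding $sc$. If $K=1$, then $p\le3$ and $\min(m,r)\le5$, so Lemma 2 suffices. Otherwise $sc\ge\max(p/3,\min(m,r)/12)$ gives
$$k=\Omega(\log(1+p+\min(m,r))).$$

Form $\lfloor J/c\rfloor$ successive runs of $c$ marked intervals. In the first run choose a group of $K$ points, at most $s$ in each interval. Since $(c-1)T<r$, placing them near the midpoints makes the diameter of the group less than both $r$ and $cT$. Translate the group to the other runs. Call the union $Z_1$ and put $Z=Z_1^d$. Then $|Z_1|\ge sJ/4$, so (4) gives $|Z|=\Omega_d(D)$.

Let $\mathbf e=\mathbf e_1$ and $\mathbf e'=\mathbf e_2$. A ring consists of $K$ points of $Z$ whose second coordinates form a group and whose other coordinates agree. Let $o$ be the midpoint of its two extreme points. Every point of $Z$ is strictly closer to its own $o$ than to any other.

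Write the points of a ring as $o+y_j\mathbf e_2$ and put $h_j=\sqrt{r^2-y_j^2}$. The $j$-th contact is the point with local coordinates $(\xi,y_j,-h_j)$. At $\xi=0$ it is at distance $r$ from its own center, and hence farther from all others. The ball of radius $r$ about it is given by
$$\beta\le q_j\alpha-\frac{(t-\xi)^2+\alpha^2+\beta^2}{2h_j},\qquad q_j=\frac{y_j}{h_j}.$$
This has the form (5) with $A(q)=\sqrt{1+q^2}/(2r)$.

It remains to realize the contacts by a spline. Let $Z_\xi$ be obtained by moving each $\zeta\in Z$ by a small $\xi_\zeta\mathbf e_1$. Consider the linear map sending $f\in\mathcal S$ to its values and gradients on $Z_\xi$. At $\xi=0$ it is onto, by tensor-product Hermite interpolation of degree $2s-1$ and Lemma 1. For small $\xi$ it therefore has a right inverse depending continuously on $\xi$. In particular, some $g\in\mathcal S$ takes the required heights on $Z_\xi$.

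With $\psi_1$ from Lemma 1, the spline $\psi(x)=\sum_l\psi_1(x_l)$ is nonnegative. It vanishes exactly on $Z$ and has positive definite Hessian there. Using the right inverse, subtract from $\psi$ a spline with the same values and gradients on $Z_\xi$. This correction tends to zero with $\xi$. So for small $\xi$ the result is strictly convex on a fixed ball about each point of $Z$, and positive outside these balls. It is therefore nonnegative with zero set $Z_\xi$.

Lemmas 3 and 4 now give a shattered set of size $k|Z|/2$.

**Case $p=1$.** A peak can no longer move, so we use edges oblique to the ring. Let $K=2^k$ be the largest power of two not exceeding $\eta\min(m,r)$, for a small absolute constant $\eta$. If $\eta\min(m,r)<2$, use Lemma 2 instead. Put
$$\mathbf e=(\mathbf e_1+\mathbf e_2)/\sqrt2,\qquad\mathbf e'=(\mathbf e_1-\mathbf e_2)/\sqrt2.$$
Consider the grid edges $[u,u+\mathbf e_1]$ with $u\in(2\mathbb Z)^d$ and $u_1\equiv u_2\pmod4$. No cell meets two of them. Their midpoints form a rectangular lattice with spacing $2\sqrt2$ along $\mathbf e$ and $\mathbf e'$.

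Group them into rings of $K$ edges consecutive along $\mathbf e'$, so that the barycenters $o$ of the rings again form a rectangular lattice. Every point of an edge is then strictly closer to its own $o$ than to any other. Keep the rings contained in $\Omega$. A ring has diameter at most $3K\le3\eta m$, so $\Omega_d(n)$ edges remain.

Let the $j$-th edge of a ring have midpoint $o+y_j\mathbf e'$. Put
$$y=y_j+\xi,\qquad H=\sqrt{r^2-y^2},\qquad q=y/H.$$
Lift the edge to the segment through $(\xi,y,-H)$ with direction $v=(1,1,q)$. Note that $v$ is perpendicular to $(0,y,-H)$. For small $(t,\alpha,\beta,\xi)$, the nearest point of the supporting line lies in the segment. With $w'=(t-\xi,\alpha,\beta)$, the squared distance to the segment is
$$r^2-2\alpha y+2\beta H+|w'|^2-\frac{\langle w',v\rangle^2}{2+q^2}.$$
Comparing this with $r^2$ gives (5), where $q_j$ is the value of $q$ at $\xi=0$ and
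$$A(q)=\frac{(1+q^2)^{3/2}}{2r(2+q^2)}=\frac{1+q^2+O(q^4)}{4r}.$$
Since $|q_j|=O(\eta)$, the function $A$ is strictly convex on the required interval when $\eta$ is small.

At $\xi=0$ each segment has negative height. It is at distance $r$ from its own center, and hence farther from all others. Let $\psi\in\mathcal S$ be $0$ at the endpoints of the retained edges and $1$ at the other vertices. Its zero set is exactly the union of those edges. Let $g\in\mathcal S$ interpolate the lifted endpoints. Lemmas 3 and 4 give a shattered set of size $\Omega_d(nk)$. ∎

#### 3.4.3 Lower Bound for $\mathcal M(r,R)$

Lemma 4 uses steep functions. Under a curvature bound we use shallow parabolic valleys with small ripples instead.

**Theorem 8.** *For $d\ge2$, $\mathrm{VC}(\mathcal M(r,R))=\Omega_{d,p}(n\log(2+\min(m,\rho)))$.*

*Proof.* Constants depend on $d$ and $p$. Put $\mu=\min(m,\rho)<r$. By Lemma 2 we may assume that $\mu$ exceeds a large constant. Let $K=2^k$ be the largest power of two not exceeding $\mu^{1/4}$, and put $P=4(K+p)T$. Then $K>p$ and $P\le\mu/10$.

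**Step 1: valleys and rings.** Take the $P$-periodic $C^1$ function that equals $y^2/2$ for $|y|\le P/4$ and has second derivative $-1$ on $(P/4,3P/4)$. Average it over $[y-1,y]$ a total of $p-2$ times, and subtract a suitable constant. The result is a periodic $G\in V$ with $|G''|\le1$ and
$$G(y)=\tfrac12(y-y_0)^2\quad\text{on }[0,P/4],\qquad y_0=(p-2)/2.$$
In particular, $G(y)\le\frac12(y-y_0-iP)^2$ for all real $y$ and integers $i$.

Let $Z_1=T\mathbb Z+\frac12$, take a periodic $\psi_1$ from Lemma 1, and put $\psi(x)=\sum_l\psi_1(x_l)$. On a marked cell with midpoint $\zeta$ we have $\psi(x)=|x-\zeta|^2$. Off the marked cells, $\psi$ is at least a positive constant.

Use centers $o$ with $o_2=y_0+iP$ and $o_l\in Z_1$ for $l\ne2$. The ring of $o$ consists of the points $\zeta_1,\dots,\zeta_K$ obtained by replacing $o_2$ with $iP+(j-1)T+\frac12$. Keep the rings contained in $\Omega$, and call the marked cells about their points *ring cells*. There are $\Omega(n)$ ring cells. Every point of a ring cell is strictly closer to its own $o$ than to any other.

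**Step 2: the base spline.** Write the lower hemisphere as
$$-h(y)=-r+\frac{|y|^2}{2r}+E(y).$$
Here $E\ge0$, with equality only at $0$. For $|y|\le P$, the function $E$ and its first two derivatives are $O(K^4/r^3)=O(\mu/r^3)$.

On each ring cell, take the affine Taylor polynomial of $E(x-o)$ at the midpoint. Let $u\in\mathcal S$ be the sum of the extensions of these polynomials from Lemma 1. The supports have bounded overlap, so $u$ and its Hessian are $O(\mu/r^3)$. For a small constant $\eta>0$, define
$$f(x)=-r+\frac{G(x_2)}r-\gamma\psi(x)+u(x),\qquad\gamma=\frac{\eta\mu^2}{r^3}.$$
With $\eta$ chosen first and $\mu$ large,
$$\|\nabla^2f\|<\frac1r+\frac{\mu^2}{2r^3}\le\frac1{\sqrt{r^2-\rho^2}}=\frac1R.\tag{7}$$

We claim that for each center, $f(x)\le-h(x-o)$ on $\Omega\cap B(o,r)$, with equality exactly at its $K$ ring points. The difference is
$$-h(x-o)-f(x)=\Bigl[\frac{|x-o|^2}{2r}-\frac{G(x_2)}r\Bigr]+E(x-o)+\gamma\psi(x)-u(x),$$
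and the bracket is nonnegative. There are four cases.

- Off the marked cells, $\gamma\psi>|u|$.
- On a marked cell that is not a ring cell, $u=0$. Equality would require $x=o$ and $\psi(o)=0$. But if $\psi(o)=0$, then $o$ is one of its own ring points, since $0\le y_0<KT$.
- On the cell of a point $\zeta_j$ of this ring, Taylor's theorem gives $|E(x-o)-u(x)|\le\frac\gamma2|x-\zeta_j|^2$. So the difference is at least $\frac\gamma2|x-\zeta_j|^2$, and it vanishes at $\zeta_j$.
- On a cell of another ring, with center $o'$, the previous case gives $f(x)\le-h(x-o')<-h(x-o)$.

This proves the claim.

**Step 3: sliding the contacts.** On each ring cell, replace the polynomial $f_\zeta(x)$ representing $f$ by $f_\zeta(x-\xi_\zeta\mathbf e_1)$. Extend the differences by Lemma 1. The strict bound (7) persists for small $\xi$. By the claim and compactness, a point near $(o,0)$ can be within distance $r$ of the new graph only through small neighborhoods of $\zeta_1,\dots,\zeta_K$.

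Define, with $x$ restricted to such a neighborhood,
$$U_j(t,\alpha)=\max_x\ \bigl(f_{\zeta_j}(x)+h(x-o-t\mathbf e_1-\alpha\mathbf e_2)\bigr).$$
At $(t,\alpha)=0$ this is a nondegenerate maximum of value $0$, by the third case above. So $U_j$ is smooth near the origin. In local coordinates with $\mathbf e=\mathbf e_1$ and $\mathbf e'=\mathbf e_2$, the $j$-th contact covers the set $\beta\le U_j(t-\xi,\alpha)$.

Write $\zeta_j=o+y_j\mathbf e_2$, $h_j=\sqrt{r^2-y_j^2}$ and $q_j=y_j/h_j$. Differentiating at the maximizer gives $\nabla U_j(0)=(0,q_j)$. At $\zeta_j$, neither summand has a mixed second derivative involving $x_1$. Their second derivatives in $x_1$ are $-2\gamma$ and $-1/h_j$. The $t^2$ term of $U_j$ is therefore
$$\max_{y\in\mathbb R}\Bigl(-\gamma y^2-\frac{(y-t)^2}{2h_j}\Bigr)=-\frac{t^2}{\gamma^{-1}+2h_j}.$$
Thus (5) holds with
$$A(q)=\Bigl(\gamma^{-1}+\frac{2r}{\sqrt{1+q^2}}\Bigr)^{-1}.$$
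For $|q|<1/\sqrt2$ this is the reciprocal of a positive, strictly concave function, and hence strictly convex. All $q_j$ lie in that interval because $|y_j|\le r/10$. Lemma 3 gives a shattered set of size $\Omega(nk)=\Omega(n\log\mu)$. ∎

### 3.5 Tight VC-Dimension Bounds for Inflated Splines

Theorems 4–8 and Lemma 2 together answer Problem 1.

**Theorem 9.** *For the splines of Definition 2, all $m,p\ge1$, $0\le\kappa<p$ and $r>0$, the following hold.*

1. *If $d=1$, then $\mathrm{VC}(\mathcal M(r))=\Theta(D)$.*
2. *If $d\ge2$, then*
$$\mathrm{VC}(\mathcal M(r))=\Theta_d\bigl(D\log(1+p+\min(m,r))\bigr).$$
3. *If $d\ge2$, $\kappa\ge1$ and $0<R<\infty$, then*
$$\mathrm{VC}(\mathcal M(r,R))=\Theta_{d,p}\Bigl(D\log\bigl(2+\min\bigl(m,\sqrt{\max(0,r^2-R^2)}\bigr)\bigr)\Bigr).$$

Theorem 5 allows the radius to vary. So for $d\ge2$, inflated splines of arbitrary radius have VC-dimension $\Theta_d(D\log D)$.

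## CHAPTER 4: APPLICATIONS

### 4.1 Inflated Spline Classification

Label a point by whether it lies within distance $r$ of an unknown spline surface. For $d\ge2$, Theorems 1 and 9 give the sample complexity
$$\Theta_d\Bigl(\frac{D\log(1+p+\min(m,r))+\log(1/\delta)}{\varepsilon^2}\Bigr).$$
By comparison, the vertical bands $|z-f(a)|\le r$ are intersections of two families of VC-dimension $D$, so their VC-dimension is $O(D)$. Measuring the tolerance in Euclidean distance thus needs more samples by an unbounded factor. For fixed degree and $C^1$ splines, a Hessian bound of $1/r$ removes this factor.

### 4.2 Inflated Univariate Splines with Free Knots

Consider continuous functions on a common compact interval with at most $n$ pieces of degree at most $p$ and arbitrary knots. The difference of two of them lies in a spline space of dimension at most $(2n-1)p+1\le2np$. For a prescribed radius, Theorem 4 gives VC-dimension less than $20np$. In this setting the factor $\log n$ in [19, Section 4.2] is unnecessary.

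### 4.3 Inflated Polynomial Classification

**Corollary 1.** *For $d,p\ge2$, inflated graphs over $\mathbb R^d$ of polynomials of total degree at most $p$, with arbitrary radius, have VC-dimension $\Theta_d(p^d\log p)$.*

*Proof.* A shattered set needs only finitely many ranges. After scaling and translating, all relevant balls lie over the unit cube, and Theorem 5 applies with $m=1$.

For the lower bound we may assume $p\ge4d$. Use the construction of Theorem 7 with $m=1$, $r=1/10$ and degree $\lfloor p/d\rfloor$ in each variable. Its sample lies over a small neighborhood of the midpoint of the cube, so the graph outside the cube has no effect. ∎

This agrees with the bound $O(dp^{O(d)})$ stated in [19, Theorem 8]. It rules out the sharper $O(dp^d)$ at the end of that proof, where the circuit bound is applied with the number of variables in place of the number of coefficients.

## CHAPTER 5: CONCLUSION

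We determined the VC-dimension of inflated tensor-product splines on a uniform grid, for each prescribed radius, up to factors depending only on the number of variables. For fixed degree we also determined its dependence on a curvature bound. In two or more variables, the extra factor is the logarithm of the largest possible spread of the contacts at a kink, measured in cells.

The constants in part 3 of Theorem 9 depend on the degree. We leave open whether, for fixed $d\ge2$, the condition $r\le R$ gives VC-dimension $O(D)$ uniformly in $p$.
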